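\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Transformed Low-Rank Parameterization Can Destroy Robustness:\\ A Sharp Rank Law for Tensor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low rank in the transformed domain tightens the known adversarial generalization bounds for neural networks with t-product layers (t-NNs), and norm minimization drives deep t-NNs toward it. This leaves open whether such a network can be robust at all. We determine how much rank robustness requires. For Fourier-type transforms on $c$ channels and $\ell_q$-attacks of radius $\xi$, one layer of transformed rank $o(\xi c^{1-1/q})$ forces robust error at least $1/2-o(1)$ on a task that a linear classifier solves with no robust error. Depth, width, weights and training are unrestricted. The threshold is sharp up to a constant factor and an additive logarithm for $q=\infty$, and up to logarithmic factors for $2\le q<\infty$. In contrast, rank $O(\log c)$ suffices for vanishing clean error. The lower bound follows from an inequality that holds for every continuous predictor with a low-dimensional bottleneck, and it extends to every local target on uniform inputs. It also implies that minimum-norm adversarial training of t-NNs can need exponentially many examples in the depth to attain a robust test margin.
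\end{abstract}

\section{Introduction}
Neural networks with t-product layers (t-NNs) act on multi-channel data by matrix products in a transformed domain \cite{Kilmer,Newman}. Under the Fourier transform they are convolutional networks with circular padding. Wang et al.~\cite{Wang} showed that weights of low transformed rank give smaller bounds on the adversarial generalization gap. They also showed that deep minimum-norm t-NNs fitting adversarial examples have approximately such weights. They left the approximation side of low-rank parameterization for future study.

That side decides whether the bounds are useful, since a small gap helps only if the class contains a robust predictor. Experiments point both ways. Low rank has been reported to improve robustness \cite{Langenberg} and to damage it while preserving clean accuracy \cite{Savostianova}. The damage has been explained through condition numbers and operator norms \cite{Savostianova,Barsbey}, which leaves open whether better training or a larger network would remove it. A lower bound that excludes this is not immediate. The layers before a bottleneck may compute any continuous encoding, a single real number can carry arbitrarily many bits, and the network may fail on a constant fraction of the inputs.

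We answer the following questions, with $c$ the number of channels and $\xi$ the radius of an $\ell_q$-attack.
\begin{itemize}
\item \textit{Does a bottleneck limit robustness, whatever surrounds it?} Yes. In Sec.~\ref{sec:law} we prove that, for independent labels, the attack radius times the robust advantage over guessing, summed over the outputs, is at most the bottleneck dimension.
\item \textit{What transformed rank does a robust t-NN need?} In Sec.~\ref{sec:exact} we show that every layer needs rank $\Omega(\xi c^{1-1/q})$, even to predict the sign of one input entry. Analogous bounds hold for all local targets and for typical linear targets.
\item \textit{Is this the true threshold?} Yes, for $q\ge2$ and up to logarithms. Sec.~\ref{sec:sharp} gives matching networks. At a constant radius, the necessary and sufficient rank is $\Theta(c)$ against $\ell_\infty$-attacks and $\widetilde\Theta(\sqrt c)$ against $\ell_2$-attacks. Without an attack it is $O(\log c)$.
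\item \textit{Does the implicit low-rank bias of depth help robustness?} It can prevent it. In Sec.~\ref{sec:approx} we extend the law to approximately low-rank weights and deduce a sample lower bound for minimum-norm adversarial training that is exponential in the depth.
\end{itemize}

\section{Notations and Preliminaries}
\textbf{Notations.} We write $t_+=\sigma(t)=\max\{t,0\}$. The standard Gaussian measure is $\gamma$, the closed $\ell_q$-ball around $x$ is $B_q(x,r)$, and $\log$ is natural. The letter $C$ denotes absolute constants that may change between lines. Throughout, $q\in[1,\infty]$, $0\le\xi\le1/4$, and
\[
k_*:=\xi\,c^{1-1/q}.
\]
Statements that divide by $\xi$ or $k_*$ assume $\xi>0$.

\subsection{t-Product Layers and Transformed Rank}
Index the channels by an abelian group $G$ of order $c\ge2$. An example is $x\in\R^{d\times G}$, and the shift by $g\in G$ is $(S_gx)_j=x_{j-g}$. We use the t-product induced by the unitary Fourier transform of $G$. For $G=\Z_c$ this is the original t-product \cite{Kilmer}, up to scaling. For $G=\Z_2^m$ the transform is the Walsh--Hadamard matrix, which is real orthogonal as required in Ref.~\cite{Wang}.

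The t-product layers are then exactly the real linear maps $W$ that commute with all shifts. We identify a weight tensor with its map $W$, which is unitarily equivalent to the block-diagonal matrix of transformed frontal slices. Thus $\rank W$ is the sum of the ranks of these slices. We call it the \emph{transformed rank}. It is at most $c$ times the tubal rank.

A t-NN with $L$ t-product layers is
\begin{equation}\label{eq:tnn}
f(x)=\ip{w}{h^{(L)}(x)},\qquad h^{(l)}(x)=\sigma\big(W^{(l)}h^{(l-1)}(x)+b^{(l)}\big),\qquad h^{(0)}(x)=x,
\end{equation}
where each bias is constant across channels. Ref.~\cite{Wang} takes $b^{(l)}=0$. Put $\Pi(f):=\|w\|_2\prod_{l}\|W^{(l)}\|_{\rm F}$.

Since $h^{(L)}$ commutes with shifts,
\begin{equation}\label{eq:shifts}
F_j(x):=f(S_j^{-1}x)=\ip{S_jw}{h^{(L)}(x)},\qquad j\in G.
\end{equation}
Each hidden layer therefore determines the predictions on all $c$ shifts of the input.

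\subsection{Robust Error}
For $\tau\ge0$, the robust error at margin $\tau$ is
\[
\err_\tau(f):=\P\Big(\min_{x'\in B_q(x,\xi)}yf(x')\le\tau\Big),\qquad \err(f):=\err_0(f).
\]
\begin{definition}[One-channel task]
Let $d=1$. The input has law $\gamma$ conditioned on $|x_0|\ge1/2$, and $y=\sgn(x_0)$.
\end{definition}
The t-NN $f(x)=\sigma(x_0)-\sigma(-x_0)=x_0$ has $\err(f)=0$ on this task.

\section{A Rank Law of Robustness}
\subsection{General Predictors with a Bottleneck}\label{sec:law}
We begin with a predictor $F=(F_1,\dots,F_n)$ of $n$ labels and assume no architecture. It has a \emph{$k$-dimensional bottleneck} if $F=h\circ\phi$, where $\phi$ and $h$ are continuous and $\phi$ takes values in $\R^k$. Labels lie in $\{-1,0,1\}$, and an output with label $0$ is not evaluated.

\begin{assumption}\label{ass}
There are a latent variable $\omega$ and an independent uniform vector $U\in[0,1]^n$ with the following properties.
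\begin{itemize}
\item[\textbf{(A.1)}] $x=X_\omega(U)$ with $X_\omega$ continuous, and $y_j=Y_{j,\omega}(U_j)$ with $Y_{j,\omega}$ measurable.
\item[\textbf{(A.2)}] There are $p_j=p_j(\omega)\in[0,1]$ such that the attacker may replace $X_\omega(u)$ by $X_\omega(u')$ whenever $|u'_j-u_j|\le p_j$ for all $j$.
\end{itemize}
\end{assumption}
Given $\omega$, the error of the best constant guess and the robust error of output $j$ are
\[
\alpha_j:=\min_{s=\pm1}\P(y_j=s\mid\omega),\qquad
e_j:=\P\big(y_j\ne0\text{ and }y_jF_j(x')\le0\text{ for some attack }x'\mid\omega\big).
\]

\begin{theorem}[Rank law of robustness]\label{thm:law}
Under Assumption~\ref{ass}, every predictor with a $k$-dimensional bottleneck satisfies, almost surely,
\[
\sum_{j:\,\alpha_j>0}p_j\Big(1-\frac{e_j}{\alpha_j}\Big)_+\le k .
\]
In particular, $\sum_jp_j(\alpha_j-e_j)_+\le k/2$.
\end{theorem}

For example, let $x$ be uniform on $[0,1]^n$ and $y_j=\sgn(x_j-1/2)$. Under $\ell_\infty$-attacks, the average robust error of the outputs is at least $\frac12\big(1-\frac{k}{\xi n}\big)$.

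The proof compares two attackers. The first moves every coordinate by at most $p_j$. The second receives each coordinate independently with probability $p_j$ and may set it to any value. We show that the first succeeds at least as often. The second controls an entire cube of dimension about $\sum_jp_j$, and on that cube a topological obstruction applies.

\subsection{t-NNs with Exact Transformed Low-rank Parameterization}\label{sec:exact}
By Eq.~\eqref{eq:shifts}, a layer of transformed rank $k$ is a $k$-dimensional bottleneck for $c$ outputs at once. Theorem~\ref{thm:law} therefore restricts t-NNs even in binary classification.

\begin{theorem}[One low-rank layer destroys robustness]\label{thm:lower}
Let $f$ be a t-NN of any depth and widths in which some layer has transformed rank at most $k$, where $k\ge1$.
\begin{itemize}
\item[(I)] On the one-channel task,
\[
\err(f)\ge\frac12-2\sqrt{k/k_*}.
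\]
\item[(II)] Let $G=\Z_c$, let $x$ be uniform on $[0,1]^{d\times G}$, and let $y\in\{\pm1\}$ be any measurable function of $s$ fixed consecutive channels. With $\eta=\xi(dc)^{-1/q}$,
\[
\err(f)\ge\min\{\P(y=1),\P(y=-1)\}-2\Big(\frac{k}{\eta\lfloor c/s\rfloor}\Big)^{1/3}.
\]
\item[(III)] Let $q=2$, $x\sim\gamma$ and $y=\sgn\ip{\theta}{x}$ with $\|\theta\|_2=1$. If the Gram matrix of the shifts $(S_j\theta)_{j\in G}$ has least eigenvalue $\lambda>0$, then
\[
\err(f)\ge\frac1\pi\arcsin\sqrt\lambda-\sqrt{k/k_*}.
\]
\end{itemize}
\end{theorem}
By (II), below the threshold no local target can be predicted robustly better than by a constant, up to a vanishing term. In (III), the first term is $1/2$ when $\theta$ has a flat spectrum. It tends to $1/2$ for a uniformly random $\theta$ when $d/\log c\to\infty$.

\begin{remark}
The theorem holds for all continuous entrywise activations. Equivariance is essential, since a fully connected network solves the one-channel task with rank one. With several labels the law also bounds the tubal rank $r$. Suppose that $m$ linear heads on a shared t-NN solve the one-channel task on $m$ independent input features. The proof of (I), with $mc$ outputs and $k=cr$, shows that their average $\ell_\infty$-robust error is at least $1/2-2\sqrt{r/(\xi m)}$.
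\end{remark}

\subsection{Sharpness of the Threshold}\label{sec:sharp}
\begin{theorem}[Matching t-NNs]\label{thm:upper}
Fix $q\in[2,\infty]$. For every $G$ and $\xi\in[0,1/4]$ there is a t-NN $f$ with $L=2$ such that, on the one-channel task, $\err_1(f)=o(1)$ uniformly as $c\to\infty$, and
\[
\rank W^{(2)}\le
\begin{cases}
C\,(k_*+\log c), & q=\infty,\\
C_q\,(k_*+1)(\log c)^{1+q/2}, & 2\le q<\infty.
\end{cases}
\]
\end{theorem}
The best robust error thus falls from $1/2$ to $0$ as the rank passes $k_*$, up to logarithms. Taking $\xi=0$ gives a network with a layer of rank $O(\log c)$ and vanishing clean error. By Theorem~\ref{thm:lower}, every network with such a layer has robust error at least $1/2-o(1)$ under $\ell_2$-attacks of radius $\xi\gg(\log c)/\sqrt c$.

For $q=\infty$, it suffices to round the entries to signs and interpolate the few that an attack can bring to zero. For $q=2$ this is wasteful, because an attack can zero out about $(\xi c)^{2/3}$ entries. We instead round about $k_*$ blocks of entries, each with its own random partition. A volume computation shows that typical inputs are far from all faces of high codimension in the product partition.

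\section{Approximate Transformed Low-rankness and Implicit Bias}\label{sec:approx}
\subsection{Robust Error with Approximate Transformed Low-rank Parameterization}
Trained weights seldom have exactly low rank. The law persists with the squared F-norm of a layer in place of its rank, at the price of a margin.

\begin{theorem}[Rank law for F-norms]\label{thm:norm}
Let $f$ be a t-NN with $L$ t-product layers, let $k\ge1$ be an integer, and put $\tau=c\,\Pi(f)\,k^{-L/2}$. On the one-channel task,
\[
\err_\tau(f)\ge\frac12-3\sqrt{k/k_*}.
\]
\end{theorem}
Hence $\err_1(f)\le1/4$ forces $\Pi(f)\ge k^{L/2}/c$ for every integer $1\le k<k_*/144$. This product of norms is the leading factor in the bounds of Ref.~\cite{Wang}.

The growth rate is again sharp for $q\ge2$, up to the losses in Theorem~\ref{thm:upper}. Let $P$ be the orthogonal projector onto the row space of $W^{(2)}$ in that theorem. It commutes with shifts. The pair $(\sigma(Ph^{(1)}),\sigma(-Ph^{(1)}))$ passes unchanged through any number of layers $\left(\begin{smallmatrix}P&-P\\-P&P\end{smallmatrix}\right)$, each of squared F-norm $4\rank W^{(2)}$.

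\subsection{Robust Overfitting of Deep Minimum-norm t-NNs}
The implicit low-rankness theorem of Ref.~\cite{Wang} concerns global solutions, over bias-free t-NNs, of
\begin{equation}\label{eq:minnorm}
\min\ \|w\|_2^2+\sum_{l=1}^L\|W^{(l)}\|_{\rm F}^2\qquad\text{s.t.}\quad y^{(i)}f\big(x^{(i)}+\delta^{(i)}\big)\ge1,\quad i=1,\dots,N.
\end{equation}
Here $\delta^{(i)}$ may depend on the weights. We allow any attack with $\|\delta^{(i)}\|_q\le\xi$, including the worst-case attack.

\begin{corollary}[Exponential cost of depth]\label{cor:depth}
There is an absolute $\kappa>0$ such that the following holds for large $c$. Draw $N$ independent examples from the one-channel task. Let $L\ge3$, and let each hidden layer have at least $\max\{N,2\}$ features per channel. With probability at least $1-N^2e^{-\kappa c}$, every global solution $f^*$ of Problem~\eqref{eq:minnorm} satisfies
\[
\err_{5/c}(f^*)\ge\frac12-3\sqrt{k/k_*}\qquad\text{for every integer $k\ge1$ with }N\le c^{-3}(k/2)^{L/2}.
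\]
\end{corollary}
All training margins are at least $1$, yet for $k\ll k_*$ nearly half of the robust test margins are at most $5/c$. For large $k_*$, avoiding this takes $\min\{e^{\Omega(c)},\,c^{-3}\,\Omega(k_*)^{L/2}\}$ examples.

\section{Related Works}
\textbf{Low rank and robustness.} Our starting point is Ref.~\cite{Wang}. Its bounds control the gap between robust training and test risk, while ours concern the robust test error itself, so the two are compatible. Refs.~\cite{Langenberg,Savostianova,Barsbey} study rank and robustness through experiments and norm-based estimates. The law of robustness of Bubeck and Sellke \cite{BS} bounds from below the Lipschitz constant of a model that fits noisy labels with few parameters; Ref.~\cite{Shmalo} treats two-layer networks with unbounded weights. Concentration arguments \cite{Mahloujifar} produce adversarial examples by enlarging an existing error region.

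\textbf{Topology of bottlenecks.} Topological lower bounds on the worst-case error of continuous encoders are classical \cite{DHM} and have been studied for autoencoders \cite{Batson,KS}. Kvalheim and Sontag \cite{KS} show that the obstruction to autoencoding a manifold in its own dimension disappears once a set of arbitrarily small measure is discarded.

\textbf{Depth and rank.} Refs.~\cite{Timor,Jacot} establish the low-rank bias of deep minimum-norm networks, and Ref.~\cite{WenJacot} treats convolutional networks. The Jacobian estimate behind Theorem~\ref{thm:norm} and the padding by cheap layers follow these works. Jacot \cite{Jacot} also observed that very deep networks underestimate the rank on a fixed sample.

\textbf{Theoretical analysis methods.} Comparing random sets one coordinate at a time is a standard device in percolation \cite{McDiarmid}. Partitions with small boundary were built by correlated sampling in the work on spherical cubes \cite{KORW}. We use Gumbel-max sampling and control faces of high codimension. Our embedding lemma uses the dimension count of Ref.~\cite{DymGortler}.

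To our knowledge, the present results differ from earlier ones in three respects:
\begin{itemize}
\item The lower bound needs no label noise, no clean errors, and no bound on size or Lipschitz constant.
\item The topological obstruction survives the failure of a constant fraction of the inputs, and it drives the robust error to the level of guessing.
\item The required dimension is located, with matching constructions, as a function of the attack norm and radius.
\end{itemize}

\section{Concluding Remarks}
Clean accuracy can pass through a layer of logarithmic transformed rank, but robust accuracy needs rank about $\xi c^{1-1/q}$ in every layer. Below this level, neither over-parameterization nor better conditioning nor adversarial training restores it.

\textbf{Limitations.} The t-NN results use Fourier-type transforms and targets that change under shifts. They do not cover the cosine transform, channel-dependent biases, or shift-invariant labels. The networks in Theorem~\ref{thm:upper} use shared biases, and we do not bound their width. Corollary~\ref{cor:depth} concerns margins of global minimizers. It does not describe gradient flow, and it does not assert that their clean error is small.

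\textbf{Discussions.} In Theorem~\ref{thm:law} each output is attacked separately, which is exactly what binary classification with t-NNs requires. Whether one perturbation can corrupt a constant fraction of all outputs at the same threshold remains open. So do sharpness for $q<2$ and the logarithmic factors for finite $q$.

\appendix
\section*{Appendix}
Appendix~\ref{app:law} proves the lower bounds, Appendix~\ref{app:upper} constructs the matching networks, and Appendix~\ref{app:norm} treats approximate low-rankness. The standard facts (T.1)--(T.5) are stated in Appendix~\ref{app:tools}.

\section{The Rank Law}\label{app:law}
\subsection{Comparison of Two Attackers}
Fix $\omega$ and drop it from the notation. Let $I\subseteq\{1,\dots,n\}$ contain each $j$ independently with probability $p_j$, independently of $U$. Define
\[
R_j:=[U_j-p_j,U_j+p_j]\cap[0,1],\qquad
Q_j:=\begin{cases}[0,1],&j\in I,\\ \{U_j\},&j\notin I.\end{cases}
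\]
Write $R_{-j}=\prod_{i\ne j}R_i$ and $Q_{-j}=\prod_{i\ne j}Q_i$.

\begin{lemma}\label{lem:dom}
For every closed $A\subseteq[0,1]^{n-1}$, we have $\P(R_{-j}\cap A\ne\emptyset)\ge\P(Q_{-j}\cap A\ne\emptyset)$.
\end{lemma}
\begin{proof}
First consider one coordinate $i$ and a nonempty closed $A\subseteq[0,1]$ of measure $a$. Each component of $[0,1]\setminus A$ is an interval with an endpoint in $A$. If some component has length at least $p_i$, the $p_i$-neighborhood of $A$ in $[0,1]$ has measure at least $a+p_i$. Otherwise it is all of $[0,1]$. Thus
\[
\P(R_i\cap A\ne\emptyset)\ge\min\{1,a+p_i\}\ge p_i+(1-p_i)a=\P(Q_i\cap A\ne\emptyset).
\]
For empty $A$ both probabilities vanish.

In general, replace the factors $Q_i$ by $R_i$ one at a time. Condition on the other factors, which are compact and independent of $(Q_i,R_i)$. The product meets $A$ exactly when the $i$-th factor meets a certain closed subset of $[0,1]$. So no replacement decreases the probability.
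\end{proof}

Put $H=F\circ X$. Call $j$ \emph{$\tau$-split} if there are $a_j,b_j\in[0,1]$ such that
\[
H_j>\tau\ \text{ on }\{a_j\}\times Q_{-j},\qquad H_j<-\tau\ \text{ on }\{b_j\}\times Q_{-j},
\]
where the singleton occupies coordinate $j$. This event depends only on $Q_{-j}$, so it is independent of $\{j\in I\}$. Let $s_j$ be its probability. Let $e_j(\tau)$ be defined like $e_j$, with $\le\tau$ in place of $\le0$.

\begin{lemma}\label{lem:split}
Let $F$ be continuous.
\begin{itemize}
\item[(I)] $e_j(\tau)\ge\alpha_j(1-s_j)$.
\item[(II)] Let $J\subseteq I$ be a nonempty set of $\tau$-split indices. There is a box $D\subseteq[0,1]^n$, in which only the coordinates in $J$ vary, such that each $H_j$, $j\in J$, exceeds $\tau$ on one $j$-th face of $D$ and is below $-\tau$ on the opposite face.
\end{itemize}
\end{lemma}
\begin{proof}
(I) For $a$ with $Y_j(a)\ne0$, the set $A_a=\{u_{-j}:Y_j(a)H_j(a,u_{-j})\le\tau\}$ is closed. By (A.2), the attack on output $j$ succeeds if $U_j=a$ and $R_{-j}$ meets $A_a$. Lemma~\ref{lem:dom} and Fubini's theorem give
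\[
e_j(\tau)\ge\E\,\big|\{a:Y_j(a)\ne0,\ Q_{-j}\cap A_a\ne\emptyset\}\big|,
\]
where $|\cdot|$ is Lebesgue measure. Suppose $j$ is not $\tau$-split. Then either every slice $\{a\}\times Q_{-j}$ has a point with $H_j\le\tau$, or every slice has a point with $H_j\ge-\tau$. The set in the display contains $\{Y_j=1\}$ in the first case and $\{Y_j=-1\}$ in the second. Its measure is therefore at least $\alpha_j$.

(II) Let coordinate $j\in J$ range between $a_j$ and $b_j$, and fix each other coordinate $i$ at $U_i$. Since $J\subseteq I$, the two $j$-th faces lie in $\{a_j\}\times Q_{-j}$ and $\{b_j\}\times Q_{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $\tau=0$. Suppose that $I$ contains a set $J$ of $k+1$ split indices, and let $D$ be the box of Lemma~\ref{lem:split}. Approximate $h$ on the compact set $\phi(X(D))$ by a polynomial map $\tilde h$, closely enough to preserve the strict inequalities on the faces. By (T.1), the image of $(\tilde h_j)_{j\in J}:\R^k\to\R^{k+1}$ contains a neighborhood of zero. This is impossible, because that image has measure zero.

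Thus $I$ always contains at most $k$ split indices. Taking expectations and using independence gives $\sum_jp_js_j\le k$. By Lemma~\ref{lem:split}, $s_j\ge(1-e_j/\alpha_j)_+$ whenever $\alpha_j>0$. The second claim follows from $\alpha_j\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We apply Theorem~\ref{thm:law} to the outputs in Eq.~\eqref{eq:shifts}.

\textbf{Step 1: Gaussian coordinates.} A standard Gaussian vector in $\R^G$ can be written as $g_j=A_j(2U_j-1)$, with independent $\chi_3$-distributed $A_j$. Indeed, a coordinate of a uniform point on the sphere in $\R^3$ is uniform on $[-1,1]$. Include the $A_j$ in $\omega$, and set $\eta_0=\xi c^{-1/q}$ and $p_j=\min\{1,\eta_0/(2A_j)\}$. Moving each $U_j$ by at most $p_j$ moves $g$ by at most $\xi$ in $\ell_q$. Moreover,
\[
\E[1/p_j]\le1+2\sqrt3/\eta_0\le4/\eta_0.
\]
For any $t_j(\omega)\in[0,1]$ with $\sum_jp_jt_j\le k$, the Cauchy--Schwarz inequality gives
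\begin{equation}\label{eq:cs}
\frac1c\sum_j\E t_j\le\Big(\frac1c\sum_j\E[p_jt_j]\Big)^{1/2}\Big(\frac1c\sum_j\E[1/p_j]\Big)^{1/2}\le2\sqrt{k/k_*}.
\end{equation}
With $t_j=2(\alpha_j-e_j)_+$, Theorem~\ref{thm:law} yields
\begin{equation}\label{eq:avg}
\frac1c\sum_j\E e_j\ge\frac1c\sum_j\E\alpha_j-\sqrt{k/k_*}.
\end{equation}

\textbf{Step 2: Part (I).} Take $x=g$ and $y_j=\sgn(x_j)\one\{|x_j|\ge1/2\}$. Let $\mu=\P(|g_0|\ge1/2)>1/2$. By symmetry $\E\alpha_j=\mu/2$, and by shift invariance of $\gamma$ we have $\E e_j=\mu\err(f)$. Divide Eq.~\eqref{eq:avg} by $\mu$.

\textbf{Step 3: Part (III).} Let $\Theta$ have rows $S_j\theta$, and put $B=\sqrt\lambda\,\Theta^\top(\Theta\Theta^\top)^{-1}$. Then $B^\top B\preceq\mathrm{Id}$. Write $x=Bg+z$ with an independent $z\sim N(0,\mathrm{Id}-BB^\top)$, and include $z$ in $\omega$. Condition (A.2) holds because $B$ is a contraction.

The label of $S_j^{-1}x$ is $y_j=\sgn(\sqrt\lambda g_j+b_j)$, where $b_j=(\Theta z)_j\sim N(0,1-\lambda)$. If $\lambda<1$, then $\sgn b_j$ is a most likely label given $\omega$, so
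\[
\E\alpha_j=\P(y_j\ne\sgn b_j)=\tfrac1\pi\arccos\sqrt{1-\lambda}=\tfrac1\pi\arcsin\sqrt\lambda.
\]
If $\lambda=1$, then $\alpha_j=1/2$, which is the same value. Since $\E e_j=\err(f)$, Eq.~\eqref{eq:avg} gives the claim.

\textbf{Step 4: Part (II).} Use $n=\lfloor c/s\rfloor$ shifts whose windows are disjoint. Fix an integer $V\ge1$. For each window, independently draw $Z_0,\dots,Z_V$ uniformly from $[-1,1]^{ds}$ and define
\[
Z(u)=Z_0+\sum_{i=1}^V\min\{1,(Vu-i+1)_+\}\,Z_i\pmod 2,\qquad u\in[0,1].
\]
Each $Z(u)$ is uniform on the torus $(\R/2\Z)^{ds}$. If $u'-u\ge2/V$, some $Z_i$ has coefficient $0$ in $Z(u)$ and coefficient $1$ in $Z(u')$. These two points are then independent.

Fill window $j$ by applying $t\mapsto\operatorname{dist}(t,2\Z)$ entrywise to its own $Z(U_j)$. Let $\omega$ consist of the paths and of independent uniform entries for the remaining channels. Then $x$ is uniform on the cube. Each path is $V$-Lipschitz in $\ell_\infty$, so Assumption~\ref{ass} holds with $p_j=\eta/V$.

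The variable $\P(y_j=1\mid\omega)$ is an average of indicators along a path, and its mean is $\P(y=1)$. Two such indicators have covariance at most $1/4$, and covariance zero when $|u-u'|\ge2/V$. Its variance is thus at most $1/V$. Hence $\E\alpha_j\ge\min_\pm\P(y=\pm1)-V^{-1/2}$. With $\rho=k/(\eta n)$, Theorem~\ref{thm:law} gives
\[
\err(f)\ge\min_\pm\P(y=\pm1)-V^{-1/2}-\rho V/2 .
\]
If $\rho\le1$, take $V=\lceil\rho^{-2/3}\rceil\le2\rho^{-2/3}$. If $\rho>1$, the claim is trivial.\qed

\section{Matching Constructions}\label{app:upper}
In this section $c$ is large. A \emph{$K$-arrangement} is a finite union of linear subspaces of $\R^G$, each of dimension at most $K$. A map $T:\R^G\to\R^G$ is \emph{sign-correct at $x$} if $x_jT_j(x)>0$ for all $j$ with $|x_j|\ge1/4$. We construct a sign-correct map that sends most attack balls into an arrangement, make it equivariant, and then encode the arrangement in few frequencies.

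\subsection{A Partition with Remote Faces of High Codimension}
\begin{lemma}\label{lem:foam}
Let $0\le r\le\sqrt c$. There are a continuous, everywhere sign-correct map $T$ and a $K$-arrangement $\V$, with $K\le C(r\sqrt c+1)\log c$, such that
\[
\gamma\{x:T(B_2(x,r))\not\subseteq\V\}\le5c^{-2}.
\]
\end{lemma}
\begin{proof}
Set $\beta=24\log c$ and $k=\lceil200\beta(r\sqrt c+1)\rceil$. If $k>c$, take $T$ to be the identity. Otherwise split $G$ into $k$ nonempty blocks $G_a$ of size at most $m:=2c/k$. A \emph{codeword} of block $a$ is a vector $z\in\{\pm1\}^{G_a}$, extended by zeros. Give each codeword an independent standard Gumbel variable $\zeta_z$, and define
\[
s_z(x)=\beta\ip{z}{x}+\zeta_z,\qquad \pi_x(z)=\frac{e^{\beta\ip{z}{x}}}{\Sigma_a(x)},\qquad \Sigma_a(x)=\sum_{z'\in\{\pm1\}^{G_a}}e^{\beta\ip{z'}{x}}.
\]
Let $J_a(x)$ be the set of \emph{winners} of block $a$, that is, its codewords of maximal score $s_z(x)$. The set
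\[
\mathcal Z=\Big\{x:\sum_a(|J_a(x)|-1)\ge k\Big\}
\]
is closed.

\textbf{Step 1: Typical points are far from $\mathcal Z$.} We show that, over $x\sim\gamma$ and $\zeta$,
\begin{equation}\label{eq:far}
\P\big(\|x\|_2\le2\sqrt c,\ \operatorname{dist}(x,\mathcal Z)\le r\big)\le c^{-2}.
\end{equation}
Almost surely every set of tied codewords within a block is affinely independent. Indeed, an affine dependence would force one of finitely many nontrivial linear relations among the $\zeta_z$.

Let $x'=x+\delta$ be a nearest point of $\mathcal Z$, and put $J_a=J_a(x')$. Let $N_a$ be the span of the differences of elements of $J_a$. The space $N_J=\bigoplus_aN_a$ has dimension $j=\sum_a(|J_a|-1)\ge k$. Small displacements of $x'$ orthogonal to $N_J$ preserve all winners and so stay in $\mathcal Z$. Hence $\delta\in N_J$.

Now fix $x$ and such a family $J=(J_a)$. Let $P_J(x)$ be the probability that $J$ is the family of winners at $x+\delta$ for some $\delta\in N_J$ with $\|\delta\|_2\le r$. In block $a$, substitute
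\[
\zeta_z=M_a-\beta\ip{z}{x+\delta_a}\quad(z\in J_a),\qquad(\delta_a,M_a)\in N_a\times\R .
\]
This is an affine bijection. Subtracting one row from the others and using Hadamard's inequality bounds its Jacobian by $(2\beta\sqrt m)^{|J_a|-1}$. The joint density of these $\zeta_z$, times the probability that all other scores of the block at $x+\delta$ are below $M_a$, equals
\[
\exp\big(-e^{-M_a}\Sigma_a(x+\delta)\big)\prod_{z\in J_a}e^{\beta\ip{z}{x+\delta}-M_a}.
\]
Its integral over $M_a$ is $(|J_a|-1)!\prod_{z\in J_a}\pi_{x+\delta}(z)$. Let $\Psi_J(x+\delta)$ be the product of these integrals over $a$. Then
\[
P_J(x)\le(2\beta\sqrt m)^j\int_{\delta\in N_J,\ \|\delta\|_2\le r}\Psi_J(x+\delta)\,d\delta .
\]
If $\|x\|_2\le2\sqrt c$ and $\|\delta\|_2\le r$, the Gaussian density at $x$ is at most $e^{3r\sqrt c}$ times the density at $x+\delta$. A $j$-dimensional ball of radius $r$ has volume at most $(r\sqrt{2\pi e/j})^j$. Therefore
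\[
\int_{\|x\|_2\le2\sqrt c}P_J\,d\gamma\le e^{3r\sqrt c}\big(2\beta r\sqrt{2\pi em/j}\big)^j\int\Psi_J\,d\gamma .
\]
For prescribed sizes $|J_a|$ we have $\sum_J\Psi_J\le1$ pointwise, because $\pi_x$ is a probability measure on each block. For a given $j\ge k$ there are at most $\binom{j+k-1}{j}\le4^j$ choices of sizes. Since $m/j\le2c/k^2$, the probability in Eq.~\eqref{eq:far} is at most
\[
e^{3r\sqrt c}\sum_{j\ge k}\Big(\frac{47\beta r\sqrt c}{k}\Big)^j\le e^{3r\sqrt c}\sum_{j\ge k}4^{-j}\le2^{-k}\le c^{-2}.
\]

\textbf{Step 2: Codewords of high score have few wrong signs.} Let $\nu_x(z)=|\{i:z_ix_i<-1/16\}|$. With maxima over the codewords of block $a$, put
\[
\Delta_a(x)=\max_z\big(s_z(x)+\nu_x(z)\big)-\max_zs_z(x)\ge0 .
\]
By (T.4), $\E_\zeta\Delta_a(x)=\log\sum_z\pi_x(z)e^{\nu_x(z)}$. The measure $\pi_x$ is a product measure, under which $z_ix_i<-1/16$ has probability at most $e^{-\beta/8}=c^{-3}$. Hence $\E_\zeta\sum_a\Delta_a(x)\le(e-1)c^{-2}$.

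Combine Markov's inequality, Eq.~\eqref{eq:far} and $\P(\|x\|_2>2\sqrt c)\le c^{-2}$. We can then fix $\zeta$ so that, outside a set of $\gamma$-measure at most $4c^{-2}$,
\begin{equation}\label{eq:good}
B_2(x,r)\cap\mathcal Z=\emptyset\qquad\text{and}\qquad\sum_a\Delta_a(x)\le1 .
\end{equation}
Call a codeword an \emph{$\epsilon$-winner} if its score is within $\epsilon$ of the maximum in its block. If $x$ satisfies Eq.~\eqref{eq:good}, then for all small $\epsilon$ every point of $B_2(x,r)$ has fewer than $2k$ $\epsilon$-winners in total. Otherwise compactness would give a point of the ball in $\mathcal Z$. Fix $\epsilon\in(0,1/k]$ that works for all such $x$ outside a further set of measure at most $c^{-2}$. Call the remaining $x$ \emph{good}.

\textbf{Step 3: Define the map.} In each block, average the codewords with weights proportional to $(s_z(x)-\max_{z'}s_{z'}(x)+\epsilon)_+$. Let $\bar z(x)$ be the sum of these averages, and set
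\[
T_i(x)=\bar z_i(x)+8\sgn(x_i)\big(|x_i|-\tfrac18\big)_+\big(\tfrac12-\sgn(x_i)\bar z_i(x)\big)_+ .
\]
This map is continuous, and $\sgn(x_i)T_i(x)\ge1/2$ whenever $|x_i|\ge1/4$.

Let $x$ be good and $x'=x+\delta\in B_2(x,r)$, so that $\|\delta\|_1\le r\sqrt c$. An $\epsilon$-winner $z$ of block $a$ at $x'$ satisfies
\[
\nu_x(z)\le\Delta_a(x)+\max_{z'}s_{z'}(x)-s_z(x)\le\Delta_a(x)+\epsilon+2\beta\|\delta_{G_a}\|_1 .
\]
Suppose $T_i(x')\ne\bar z_i(x')$. Then $|x_i'|>1/8$, and the codewords with $z_ix_i'<0$ carry weight more than $1/4$ in their block. Either $|\delta_i|>1/16$, or all these codewords have $z_ix_i<-1/16$. Summing the last display over the blocks, the number of such $i$ is at most
\[
16r\sqrt c+4\,(2+2\beta r\sqrt c)\le k .
\]
So $T(x')$ lies in the span of at most $2k$ codewords and $k$ coordinate vectors. These spans form a $3k$-arrangement.
\end{proof}

\subsection{Equivariance and Encoding in Few Frequencies}
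\begin{lemma}\label{lem:equiv}
Fix $q\in[2,\infty]$. There are a continuous map $\Phi:\R^G\to\R^G$ commuting with shifts and a $K$-arrangement $\V$, with $K$ bounded as the rank in Theorem~\ref{thm:upper}, such that the following holds with probability $1-o(1)$ over $x\sim\gamma$. For every $x'\in B_q(x,\xi)$, the map $\Phi$ is sign-correct at $x'$, and $\Phi(x')$ is a point of $\V$ fixed by no nonzero shift.
\end{lemma}
\begin{proof}
\textbf{Step 1: The case $q=\infty$.} Let $\Phi_j(x)=\max\{-1,\min\{1,cx_j\}\}$, which is everywhere sign-correct. We have $\Phi_j(x')=\pm1$ unless $|x_j|\le\xi+1/c$. The number of such $j$ is binomial with mean at most $\xi c+1$. By Chebyshev's inequality it is at most $2\xi c+\log c$ with probability $1-o(1)$. Then $\Phi(x')$ lies in the span of one sign vector and that many coordinate vectors.

\textbf{Step 2: The case $q<\infty$.} Apply Lemma~\ref{lem:foam} with $r=\xi c^{1/2-1/q}$, so that $B_q(x,\xi)\subseteq B_2(x,r)$ and $r\sqrt c=k_*$. With probability at least $1-5/c$, its conclusion holds at all shifts of $x$. Put $\eta=(\log c)^{-1/2}$ and $\Lambda=\eta^{-q}$, and choose $t$ with $c\,\P(x_0>t+\eta)=2\Lambda$. Define
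\[
\Phi(x)=\sum_{g\in G}(x_g-t)_+\,S_gT(S_g^{-1}x).
\]
This map commutes with shifts, and it is sign-correct wherever some entry exceeds $t$.

For large $c$ we have $0\le t-\eta$ and $t+\eta\le\sqrt{2\log c}$. The Gaussian hazard rate at $u\ge0$ is at most $1+u$, so $c\,\P(x_0>t-\eta)\le C\Lambda$. By Chebyshev's inequality, with probability $1-o(1)$ more than $\Lambda$ entries of $x$ exceed $t+\eta$ and at most $2C\Lambda$ exceed $t-\eta$. An attack moves at most $\Lambda$ entries by $\eta$ or more. Hence each $x'$ has between $1$ and $(2C+1)\Lambda$ entries above $t$. So $\Phi(x')$ lies in a sum of $O(\Lambda)$ shifted subspaces from Lemma~\ref{lem:foam}, which gives the bound on $K$.

\textbf{Step 3: No shift fixes the image.} For each $g\ne0$ there are at least $c/3$ disjoint pairs $\{j,j-g\}$. With probability $1-ce^{-\Omega(c)}$, every $g\ne0$ thus has a $j$ with $x_j\ge1/2$ and $x_{j-g}\le-1/2$. Since $\xi\le1/4$, sign-correctness gives $\Phi_j(x')>0>(S_g\Phi(x'))_j$.
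\end{proof}

\begin{lemma}\label{lem:embed}
Let $\V$ be a $K$-arrangement with $K$ an integer, and let $\V^\circ$ be the set of its points fixed by no nonzero shift. For $R=4(K+1)+\lceil8\log c\rceil$, there are characters $\chi_1,\dots,\chi_R$ of $G$ and complex polynomials $P_1,\dots,P_R$ such that
\[
\psi_\rho(z)=\sum_{g\in G}\chi_\rho(g)P_\rho(S_g^{-1}z),\qquad \rho=1,\dots,R,
\]
defines a map $\psi$ that is injective on $\V^\circ$.
\end{lemma}
\begin{proof}
For $g\ne0$, a uniformly random character has $\chi(g)\ne1$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $R/4$ out of $R$ independent characters do so with probability at most $e^{-R/8}\le1/c$. We can therefore fix characters such that each $g\ne0$ has $\chi_\rho(g)\ne1$ for at least $K+1$ indices $\rho$.

Let $\mathcal P$ be the real vector space of $R$-tuples of complex polynomials of degree at most $2c$. Such polynomials take arbitrary values on any $2c$ distinct points. Fix $z\ne z'$ in $\V^\circ$. If they lie in different orbits, each $\psi_\rho(z)-\psi_\rho(z')$ is a nonzero complex linear functional of $P_\rho$. If $z'=S_gz$, this difference is $(1-\chi_\rho(g))\psi_\rho(z)$, which is a nonzero functional for at least $K+1$ indices.

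In both cases $\psi(z)=\psi(z')$ cuts out a subspace of $\mathcal P$ of real codimension at least $2K+2$. The pairs $(z,z')$ form a semialgebraic set of dimension at most $2K$. By (T.3), the tuples that fail on some pair form a set of dimension at most $\dim\mathcal P-2$. Any other tuple works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The input law has density at most $2$ with respect to $\gamma$, so the event of Lemma~\ref{lem:equiv} still has probability $1-o(1)$. Choose compact subsets $\mathcal G^\pm\subseteq\{\pm x_0\ge1/2\}$ of this event with total probability $1-o(1)$. Put $\Omega^\pm=\mathcal G^\pm+B_q(0,\xi)$. The sets $\Phi(\Omega^\pm)$ lie in $\V^\circ$, and the sign of entry $0$ separates them. By Lemma~\ref{lem:embed}, the compact sets $\psi(\Phi(\Omega^\pm))$ are disjoint. Since $\Phi$ commutes with shifts,
\[
\psi_\rho(\Phi(x))=\sum_g\chi_\rho(g)\,(P_\rho\circ\Phi)(S_g^{-1}x).
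\]
By (T.2), approximate each $P_\rho\circ\Phi$ uniformly on all shifts of $\Omega^+\cup\Omega^-$ by $\sum_ia_{\rho i}\,\sigma(\ip{v_i}{x}+b_i)$, with $a_{\rho i}\in\mathbb C$. Define the first layer and a real linear map $\mathcal A$ into $\mathbb C^R$ by
\[
h^{(1)}_{i,g}(x)=\sigma\big(\ip{v_i}{S_g^{-1}x}+b_i\big),\qquad(\mathcal Ah)_\rho=\sum_{i,g}a_{\rho i}\chi_\rho(g)h_{i,g}.
\]
For a close enough approximation, the compact sets $\mathcal Ah^{(1)}(\Omega^\pm)$ are disjoint. By (T.2) again, some function $\sum_iw_i\sigma(\ell_i(\cdot)+b'_i)$, with real linear functionals $\ell_i$, is at least $2$ on the first set and at most $-2$ on the second. Define
\[
(W^{(2)}h)_{i,g}=\ell_i(\mathcal AS_g^{-1}h),\qquad b^{(2)}_{i,g}=b_i',\qquad f(x)=\sum_iw_ih^{(2)}_{i,0}(x).
\]
Both layers commute with shifts, and $\pm f\ge2$ on $\Omega^\pm$. Thus $\err_1(f)=o(1)$. Finally $(\mathcal AS_g^{-1}h)_\rho=\chi_\rho(-g)(\mathcal Ah)_\rho$, so $W^{(2)}$ factors through $\mathcal A$. Its rank is at most $2R=O(K+\log c)$.
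\end{proof}

\section{Approximate Low-rankness and Implicit Bias}\label{app:norm}
\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Use the variables $A_j$, $p_j$, $y_j$ and $\mu$ from Steps 1 and 2 of the proof of Theorem~\ref{thm:lower}. Suppose $I$ contains a set $J$ of $k$ indices that are $\tau$-split and have $A_j\le c$. In the coordinates $x$, the box of Lemma~\ref{lem:split} has $k$-dimensional volume at most $(2c)^k$. By (T.1), its image under $(F_j)_{j\in J}$ has volume greater than $(2\tau)^k$.

On this box the map is piecewise affine, with Jacobians of the form
\[
B\,D_LW^{(L)}\cdots D_1W^{(1)}E .
\]
Here $E$ is a coordinate inclusion, each $D_l$ is diagonal with entries in $\{0,1\}$, and $B$ has the $k$ rows $S_jw$. By the AM--GM inequality, the product of the $k$ largest singular values of a matrix $M$ is at most $(\|M\|_{\rm F}^2/k)^{k/2}$. This product is submultiplicative, so each Jacobian determinant is at most $(\Pi(f)k^{-L/2})^k$ in absolute value. The image thus has volume at most $(2c\,\Pi(f)k^{-L/2})^k=(2\tau)^k$, a contradiction.

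It follows that $t_j=s_j\one\{A_j\le c\}$ satisfies $\sum_jp_jt_j\le k$. Lemma~\ref{lem:split}, Eq.~\eqref{eq:cs} and $\P(A_j>c)\le3/c^2$ give
\[
\mu\err_\tau(f)\ge\frac\mu2-\frac1{2c}\sum_j\E s_j\ge\frac\mu2-\sqrt{k/k_*}-\frac3{2c^2}.
\]
Divide by $\mu>1/2$ and use $3/c^2\le2/\sqrt c\le\sqrt{k/k_*}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
\textbf{Step 1: The shifted examples are nearly orthogonal.} The input law has density at most $2$ with respect to $\gamma$. By (T.5) and a union bound, with probability at least $1-N^2e^{-\kappa c}$,
\[
\|x^{(i)}\|_2^2\in[0.99c,1.01c],\qquad\|x^{(i)}\|_1\in[0.78c,0.81c],\qquad|\ip{S_gx^{(i')}}{x^{(i)}}|\le0.01c
\]
for all $i$ and all $(i',g)\ne(i,0)$.

\textbf{Step 2: A feasible network of small norm.} Let the first layer compute $(\sigma(x),\sigma(-x))$, with squared F-norm $2c$. Let the second compute
\[
h_{i,g}=\sigma\Big(\frac{\ip{S_gx^{(i)}}{x}}{c}-\frac{\|x\|_1}{2c}\Big).
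\]
Each of its $Nc$ rows has squared norm at most $2.52/c$, so its squared F-norm is at most $2.52N$.

Take $x=x^{(i)}+\delta$ with $\|\delta\|_\infty\le1/4$. Then $|\ip{S_gx^{(i')}}{\delta}|\le0.2025c$ and $\|x\|_1/(2c)\in[0.265,0.53]$. Hence $h_{i,0}\ge1/4$, and all other entries of the second layer vanish.

Let $P_0=\one\one^\top/c$ be the averaging operator on channels, which has F-norm $1$. The third layer computes the two features $\sum_{i:\,y^{(i)}=\pm1}P_0h_i$, with squared F-norm $N$. Each later layer applies $P_0$ to both features, with squared F-norm $2$. Take $w=4(\one,-\one)$ and set all unused weights to zero. The resulting network $f$ has margin at least $1$ under every attack on every training example, and
\[
\Pi(f)^2\le2c\cdot2.52N\cdot N\cdot2^{L-3}\cdot32c\le25c^2N^22^L .
\]

\textbf{Step 3: Compare with the minimizer.} Rescale the layers and the head of $f$ by positive factors of product $1$ so that their norms are equal. The function is unchanged, and its objective value becomes $(L+1)\Pi(f)^{2/(L+1)}$. By the AM--GM inequality, the objective value of $f^*$ is at least $(L+1)\Pi(f^*)^{2/(L+1)}$. Thus $\Pi(f^*)\le5cN2^{L/2}$. Under the stated bound on $N$, the margin in Theorem~\ref{thm:norm} satisfies $\tau\le5c^2N(2/k)^{L/2}\le5/c$.
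\end{proof}

\section{Useful Notions and Lemmas}\label{app:tools}
\begin{itemize}
\item[\textbf{(T.1)}] \emph{Poincar\'e--Miranda theorem} \cite{Kulpa}. A continuous $H:[0,1]^m\to\R^m$ with $H_j\le0$ on $\{u_j=0\}$ and $H_j\ge0$ on $\{u_j=1\}$ for every $j$ has a zero. If instead $H_j<-\tau$ and $H_j>\tau$ on these faces, then applying this to $H-v$ shows that the image contains $[-\tau',\tau']^m$ for some $\tau'>\tau$.
\item[\textbf{(T.2)}] \emph{Universal approximation} \cite{Leshno}. Finite sums $\sum_ia_i\sigma(\ip{v_i}{x}+b_i)$ are uniformly dense in the continuous functions on any compact subset of a Euclidean space.
\item[\textbf{(T.3)}] \emph{Semialgebraic dimension} \cite{BCR}. Semialgebraic maps do not increase dimension. If a semialgebraic set projects into a set of dimension at most $a$ with all fibers of dimension at most $b$, then its dimension is at most $a+b$.
\item[\textbf{(T.4)}] \emph{Gumbel variables.} A standard Gumbel variable has distribution function $\exp(-e^{-t})$. For independent copies $\zeta_i$, multiplying distribution functions shows that $\max_i(a_i+\zeta_i)-\log\sum_ie^{a_i}$ is again standard Gumbel.
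\item[\textbf{(T.5)}] \emph{Gaussian concentration} \cite{Vershynin}. Let $x\sim N(0,\mathrm{Id}_m)$ and let $M$ have spectral norm at most $1$. For each $\epsilon>0$, both $|x^\top Mx-\operatorname{tr}M|$ and $\big|\|x\|_1-m\sqrt{2/\pi}\big|$ exceed $\epsilon m$ with probability at most $2e^{-\kappa_\epsilon m}$, where $\kappa_\epsilon>0$ depends only on $\epsilon$.
\end{itemize}

\end{document}
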